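# Undecidability of Optimal Replacement under Age-Dependent Markov Deterioration, and of Positivity for Holonomic Functions and Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric approach to single component replacement presupposes that the cost/time ratio attains its infimum on a noncompact region. We show that no algorithm can test this for a component whose condition is a finite Markov chain with transition rates polynomial in its age. The result holds with rational data, for age replacement and for minimal repair, and even for one fixed chain per model when the initial distribution and the replacement cost are the input. To obtain it we prove that positivity and ultimate positivity are undecidable for linear differential equations, and for linear recurrences, with polynomial coefficients over the rationals. For constant rates the existence question for age replacement is equivalent to the continuous Skolem problem, which we do not resolve.

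**Key words:** Fractional programming, single component maintenance, undecidability, holonomic sequences, Positivity Problem.

## 1. Introduction

Aven and Dekker [2] showed that most replacement models with age as decision variable have the form

$$\inf\{g(x):0<x<\infty\},\qquad g(x)=\frac{N(x)}{D(x)}=\frac{c+\int_0^x m(t)h(t)\,dt}{d+\int_0^x h(t)\,dt}. \tag{P}$$

Barros, Dekker, Frenk and van Weeren [3] solve (P) by Dinkelbach's algorithm. Since the feasible region is not compact, they assume that an optimal solution exists, and they start from a point $x_0$ with $g(x_0)\le g(\infty)$. By their Lemma 1 such a point exists exactly when an optimal solution does. Existence is automatic if $N(\infty)$ is infinite and $D(\infty)$ is finite. If both limits are finite, or both are infinite, a complete solution method must first settle the basic question of the model: should the component ever be replaced preventively?

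The purpose of this paper is to show that in both cases no algorithm answers this question. The components we use have finitely many condition states and constant failure rates. Their transition rates are sums of Weibull hazard rates with integer shapes, and all data are rational.

The main work concerns a problem of wider interest. A function or sequence is called *holonomic* if it satisfies a linear differential equation or a linear recurrence with polynomial coefficients. In Section 2 we prove that it is undecidable whether such a function or sequence, given by rational data, is nonnegative (Theorems 5 and 7). In Section 3 we transfer this to replacement models in continuous and discrete time. Section 4 treats starting points, constant rates and the limits of the results.

We end this introduction with the closest earlier work. The idea of encoding a Diophantine equation in the sign of a function of one real variable is due to Richardson [13]; see also Wang [15]. Laczkovich [9] removed the constant $\pi$ from such results, using the ring generated by $x$, $\sin x^k$ and $\sin(x\sin x^k)$. The last of these functions is not holonomic. We avoid both $\pi$ and nested sines, and the new ingredient which permits this is Lemma 2. For holonomic sequences, positivity can be decided under restrictions on the order, the characteristic roots or the initial values [6, 8, 12]. For differential equations with constant coefficients, hardness results and partial decision procedures are given in [4, 5]. To our knowledge neither holonomic positivity problem was known to be undecidable. Lemma 6 is an instance of analytic depoissonization [7], and Section 3 adapts a known way of embedding linear systems in Markov chains [1, 10].

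## 2. Sign Problems for Linear Equations with Polynomial Coefficients

Let $\mathcal R$ be the ring of functions generated by the rationals, $x$, and $\cos(x^k)$, $\sin(x^k)$ for integers $k\ge1$. We use two standard results.

- **The Davis–Putnam–Robinson–Matiyasevich theorem [11].** There is an integer polynomial $G(a;z_1,\dots,z_r)$ such that the set
$$\mathcal H=\{a\in\mathbb N: G(a;z)=0\text{ for some }z\in\mathbb Z^r\}$$
is not recursive. Since $\mathcal H$ is recursively enumerable, its complement is not.
- **Closure properties [14].** A power series over $\mathbb Q$ is holonomic if and only if its coefficient sequence is. Holonomic series and holonomic sequences are closed under sums and termwise products of functions and sequences respectively. Holonomic sequences are also closed under restriction to arithmetic progressions, and finitely many of them satisfy a common recurrence.

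We write $u\asymp v$ if $u/v$ lies between two positive constants.

### 2.1. Integer Points near a Monomial Curve

Our first aim is to store an arbitrary tuple of integers in one real number $x$, in such a way that it can be read from the phases $x^k$. We start with an elementary observation.

**LEMMA 1.** *Let $0<\kappa\le1$. Suppose that $\varphi$ is twice continuously differentiable on $I=[t_0,t_0+4/\sqrt\kappa]$, that $\kappa\le\varphi''\le K\kappa$ on $I$, and that $\varphi'(t_0)$ is an integer. Then $\varphi(n)$ is within $4K\sqrt\kappa$ of an integer for some integer $n\in I$.*

*Proof.* The function $\psi(t)=\varphi(t)-\varphi'(t_0)t$ satisfies $\kappa(t-t_0)\le\psi'(t)\le4K\sqrt\kappa$ on $I$. The integers from $\lceil t_0\rceil$ to $\lceil t_0\rceil+\lceil2/\sqrt\kappa\rceil$ lie in $I$. Along them $\psi$ increases by at least 2, in steps of at most $4K\sqrt\kappa$. So one of these values is within $4K\sqrt\kappa$ of an integer. Finally, $\varphi(n)-\psi(n)$ is an integer. ∎

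Put $\gamma=1/(2\pi)$ and $(e_1,e_2,e_3,e_4)=(1,17,25,49)$, and introduce the cubic form

$$\Phi(p_1,p_2,p_3,p_4)=p_2^3-2p_1p_3^2+p_1^2p_4 .$$

It is chosen because of the identity

$$\Phi(p_1,\gamma y^{17},\gamma y^{25},\gamma y^{49})=\gamma y^{49}(p_1-\gamma y)^2 .$$

An error in the first coordinate thus has only a second order effect. This leaves enough freedom in $y$ to make the other coordinates nearly integral. The homogeneity of $\Phi$ will later eliminate $\pi$.

**LEMMA 2.** *Fix $z\in\mathbb Z$. For every sufficiently large integer $q$ there are a real $y>0$ and $p\in\mathbb Z^4$ such that*

$$p_1=q,\qquad \Phi(p)=z^3,\qquad \gamma y^{e_i}=p_i+O(1/q)\quad(i=1,\dots,4).$$

*Proof.* For $0\le s\le q^{-9}$ let $y(s)=(1+s)q/\gamma$, and define

$$V_3(s)=\gamma y(s)^{25},\qquad V_4(s)=\gamma y(s)^{49},\qquad V_2(s)=\bigl(2qV_3(s)^2-q^2V_4(s)\bigr)^{1/3}.$$

Since $q=\gamma y(0)$, we have $V_2(0)=\gamma y(0)^{17}$ and $V_2(s)=V_2(0)\chi(s)$, where

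$$\chi(s)=\bigl(2(1+s)^{50}-(1+s)^{49}\bigr)^{1/3}=(1+s)^{17}\Bigl(1-\frac{s^2}{(1+s)^2}\Bigr)^{1/3}.$$

In particular

$$V_2(s)=\gamma y(s)^{17}+O(q^{17}s^2)=\gamma y(s)^{17}+O(1/q). \tag{1}$$

We have $\chi'(0)=17$ and $\chi''(0)=272-\frac23$. Hence $H(u)=(1+\chi^{-1}(u))^{25}$ is smooth near $u=1$. It does not depend on $q$, and

$$H''(1)=\frac{600\cdot17-25\,(272-\frac23)}{17^3}>0.$$

By construction $V_3(s)=V_3(0)H\bigl(V_2(s)/V_2(0)\bigr)$.

Let $J$ be the interval of all $t$ with $V_2(0)\le z+q^3t\le V_2(q^{-9})$. Its length is $\asymp q^{17-9-3}=q^5$. On $J$ consider

$$\varphi(t)=\frac{V_3(0)}{q}\,H\Bigl(\frac{z+q^3t}{V_2(0)}\Bigr),\qquad\text{for which}\qquad \varphi''\asymp q^{24+6-34}=q^{-4}.$$

Over the first half of $J$ the derivative $\varphi'$ increases by an amount $\asymp q$, so it is an integer at some point $t_0$ of that half. Lemma 1 needs an interval of length $O(q^2)$ to the right of $t_0$, and this lies in $J$. We obtain integers $n\in J$ and $j$ with $\varphi(n)=j+O(q^{-2})$.

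Set $p_2=z+q^3n$ and $p_3=qj$. For some $s\in[0,q^{-9}]$ we then have

$$p_2=V_2(s),\qquad p_3=V_3(s)+O(1/q). \tag{2}$$

Both $z^3-p_2^3$ and $2qp_3^2$ are divisible by $q^2$. Therefore

$$p_4=\frac{z^3-p_2^3+2qp_3^2}{q^2}$$

is an integer, and $\Phi(q,p_2,p_3,p_4)=z^3$. By (2) and the definition of $V_2$,

$$p_4-V_4(s)=\frac{z^3+2q\,(p_3^2-V_3(s)^2)}{q^2}=O(q^{23}).$$

Since $V_4(s)\asymp q^{49}$, the number $y=(p_4/\gamma)^{1/49}$ equals $y(s)(1+O(q^{-26}))$. Thus $\gamma y^{e_i}=\gamma y(s)^{e_i}+O(1/q)$ for $i\le3$. Together with $\gamma y(s)=q+O(q^{-8})$, (1) and (2), this proves the lemma. ∎

The construction can be repeated on finer scales without disturbing the earlier ones. Put $k_{ji}=50^je_i$.

**LEMMA 3.** *Fix $z_0,\dots,z_r\in\mathbb Z$. There is an unbounded set of reals $x>0$, and for each of them there are integers $p_{ji}$, such that*

$$\Phi(p_{j1},\dots,p_{j4})=z_j^3,\qquad x^{k_{ji}}=2\pi p_{ji}+O(1/x)\qquad(0\le j\le r,\ 1\le i\le4).$$

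*Proof.* For $r=0$ this is Lemma 2. Let $x$ be a large number that serves for $z_0,\dots,z_{r-1}$, and put $K=50^r$. Apply Lemma 2 with $z=z_r$ and $q=\lceil\gamma x^K\rceil$. It gives $y=x^K+O(1)$, so $\tilde x=y^{1/K}$ equals $x(1+O(x^{-K}))$.

The conditions with $j=r$ hold at $\tilde x$. For $j<r$ we have $k_{ji}\le K-1$, and therefore $\tilde x^{k_{ji}}=x^{k_{ji}}+O(1/x)$. Hence the earlier conditions hold at $\tilde x$ as well. ∎

### 2.2. Differential Equations

We now read the stored integers with a function in $\mathcal R$.

**LEMMA 4.** *There are $f^{(0)},\dots,f^{(\lambda)}\in\mathcal R$ such that the functions $f_a=\sum_l a^lf^{(l)}$, $a\in\mathbb N$, satisfy*

$$\liminf_{x\to\infty}f_a(x)\ge\tfrac12\quad\text{if }a\notin\mathcal H,\qquad\qquad \liminf_{x\to\infty}f_a(x)\le-\tfrac14\quad\text{if }a\in\mathcal H.$$

*Proof.* Every integer $z$ is a sum of five cubes. Indeed, with $n=(z^3-z)/6$,

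$$z=z^3+(-n-1)^3+(1-n)^3+n^3+n^3.$$

After replacing each unknown of $G$ by a sum of five unknowns, we may therefore assume that for $a\in\mathcal H$ the equation $G(a;\cdot)=0$ has a solution consisting of cubes.

Let $\nu\ge1$ be the degree of $G$ in the unknowns, and let $G^*(a;z_0,\dots,z_r)$ be its homogenization of degree $\nu$. For $\theta=(\theta_0,\dots,\theta_r)$ with $\theta_j\in\mathbb R^4$ put

$$\Psi_a(\theta)=\bigl(\Phi(\theta_0)-248\bigr)^2+G^*\bigl(a;\Phi(\theta_0),\dots,\Phi(\theta_r)\bigr)^2 .$$

This polynomial has degree at most $6\nu$ in $\theta$. If $p=(p_{ji})$ is integral and $b_j=\Phi(p_{j1},\dots,p_{j4})$, then

$$\Psi_a(2\pi p)=(8\pi^3b_0-248)^2+(8\pi^3)^{2\nu}G^*(a;b_0,\dots,b_r)^2 .$$

Since $248<8\pi^3<248.1$, it follows that

$$\Psi_a(2\pi p)\ \begin{cases}<0.01&\text{if }b_0=1\text{ and }G(a;b_1,\dots,b_r)=0,\\ \ge1&\text{otherwise.}\end{cases} \tag{3}$$

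Let $K=\max k_{ji}$, and let $T$ be the Taylor polynomial of $\arcsin$ of order $12\nu K$. Its coefficients are rational. Define

$$\theta_{ji}(x)=x^{k_{ji}}-T(\sin x^{k_{ji}}),\qquad \Pi(x)=x\sum_{j,i}(1-\cos x^{k_{ji}}),$$

$$f_a(x)=\Pi(x)+\Psi_a(\theta(x))-\tfrac12 .$$

This is a polynomial in $a$ with coefficients in $\mathcal R$.

Fix $a$, and write $x^{k_{ji}}=2\pi p_{ji}+\delta_{ji}$ with $p_{ji}\in\mathbb Z$ and $|\delta_{ji}|\le\pi$. Suppose that $x$ is large and $\Pi(x)\le1$. Then $\delta_{ji}=O(x^{-1/2})$, so $\theta_{ji}(x)=2\pi p_{ji}+O(x^{-6\nu K})$. The gradient of $\Psi_a$ between $\theta(x)$ and $2\pi p$ is $O(x^{(6\nu-1)K})$. Hence

$$\Psi_a(\theta(x))=\Psi_a(2\pi p)+O(1/x)\qquad\text{whenever }\Pi(x)\le1. \tag{4}$$

Let $a\notin\mathcal H$. If $\Pi(x)>1$, then $f_a(x)>\frac12$ because $\Psi_a\ge0$. If $\Pi(x)\le1$, then $f_a(x)\ge\frac12-O(1/x)$ by (3) and (4).

Let $a\in\mathcal H$, say $G(a;z_1^3,\dots,z_r^3)=0$, and put $z_0=1$. Along the unbounded set of Lemma 3 we have $\Pi(x)=O(1/x)$, and the first case of (3) applies. There $f_a(x)\le-0.49+O(1/x)$. ∎

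**THEOREM 5.** *There are a square matrix $A(x)$ over $\mathbb Q[x]$ and a rational column vector $b$ with the following property. Given a rational row vector $Z(0)$, let $Z'=ZA$ and $f=Zb$. Then each of these questions is undecidable:*

*(a) Does $f$ have a zero in $[0,\infty)$?*

*(b) Is $f(x)\ge0$ for all $x\ge0$?*

*(c) Is $f(x)\ge0$ for all sufficiently large $x$?*

*This remains true on a computable family of inputs for which $f\in\mathcal R$, $f(0)>0$ and $f'=Z\tilde b$, where $\tilde b$ is a fixed rational vector.*

*Proof.* For integers $a\ge0$ and $k\ge1$ put $f_{a,k}(x)=k+xf_a(x)$, so that $f_{a,k}(0)>0$. By Lemma 4:

- if $a\notin\mathcal H$, then $f_{a,k}$ is strictly positive on $[0,\infty)$ for some $k$;
- if $a\in\mathcal H$, then for every $k$ the function $f_{a,k}$ takes a negative value, and so has a zero.

An algorithm for (a) or (b), run on all pairs $(a,k)$, would enumerate the complement of $\mathcal H$. An algorithm for (c), run on $f_{a,1}$, would decide $\mathcal H$. Both are impossible.

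It remains to find one system for all $f_{a,k}$. The functions $1,xf^{(0)},\dots,xf^{(\lambda)}$ involve finitely many sines and cosines. Let $Y$ be the row vector of all $x^je(x)$, where $e$ is a monomial in these sines and cosines (both taken for each phase), and where $j$ and $\deg e$ are at most a fixed bound. Choose the bound so that the listed functions and their derivatives are rational linear combinations of the entries of $Y$.

Differentiation does not raise $\deg e$. Hence $Y'=YA_0$ with $A_0$ over $\mathbb Q[x]$, and $Y(0)$ is rational. The vector $Z=(kY,Y,aY,\dots,a^\lambda Y)$ satisfies a fixed block diagonal system, and $f_{a,k}=Zb$ and $f_{a,k}'=Z\tilde b$ for fixed $b$ and $\tilde b$. ∎

### 2.3. Recurrences

To pass to sequences we sample $f$ at the points $n^{1/\ell}$. The samples themselves need be neither rational nor holonomic. The next lemma replaces them by a sequence that is both.

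**LEMMA 6.** *Let $\mathcal V$ be a finite-dimensional $\mathbb Q$-subspace of $\mathcal R$. There are positive reals $w_n\to\infty$ and a linear map $f\mapsto(u_n)$ from $\mathcal V$ to the holonomic sequences over $\mathbb Q$ such that*

$$\liminf_{n\to\infty}\frac{u_n}{w_n}=\liminf_{x\to\infty}f(x).$$

*Proof.* Choose an integer $L\ge2$ larger than every exponent of $x$, inside or outside a sine or cosine, that occurs in a basis of $\mathcal V$. Choose a prime $\ell>6L$. For $f\in\mathcal V$ define the entire functions

$$\Gamma(\xi)=e^{\xi^L}f(\xi)=\sum_j\Gamma_j\xi^j,\qquad F(\zeta)=\sum_j\Gamma_{\ell j}\zeta^j,$$

and put

$$u_n=\sum_{j=0}^n\Gamma_{\ell j}\,\frac{n!}{(n-j)!}.$$

The $u_n$ are rational and linear in $f$, and $\sum_n u_n\zeta^n/n!=e^\zeta F(\zeta)$. By the closure properties, $\Gamma$, $F$ and $(u_n)$ are holonomic. Also

$$F(\xi^\ell)=\frac1\ell\sum_{\omega^\ell=1}\Gamma(\omega\xi). \tag{5}$$

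We need two estimates. First, $|f(\xi)|\le\exp(O(|\xi|^{L-1}))$ for large complex $\xi$. Second, let $x$ be large and real. On the disc $|\xi-x|\le x^{1-2L}$ all the sines and cosines are bounded. Hence $f=O(x^{L-1})$, $f'=O(x^{2L-3})$ and $\xi^L-x^L=O(x^{-L})$ there. On this disc we therefore have

$$f(\xi)=f(x)+O(1/x),\qquad \Gamma(\xi)=e^{x^L}\bigl(f(x)+O(1/x)\bigr). \tag{6}$$

Now let $x=n^{1/\ell}$. Cauchy's formula on the circle $|\zeta|=n$ gives

$$u_n=\int_{-\pi}^{\pi}K_n(t)F(ne^{it})\,dt,\qquad K_n(t)=\frac{n!}{2\pi n^n}\exp(ne^{it}-int).$$

The same formula with $F=1$ shows that $\int K_n=1$. By Stirling's formula $|K_n(t)|=O(\sqrt n\,e^{-2nt^2/\pi^2})$, so $\int|K_n|=O(1)$.

On the circle we have $|F|\le\exp(2x^L)$ for large $n$, and $x^L=o(n^{1/3})$. The range $|t|>n^{-1/3}$ thus contributes $o(1)$ both to $u_n$ and to $f(x)\int K_n$.

For $|t|\le n^{-1/3}$ the point $\xi=xe^{it/\ell}$ satisfies $|\xi-x|\le x^{1-\ell/3}\le x^{1-2L}$, so (6) applies. If $\omega^\ell=1$ and $\omega\ne1$, then $\omega^L\ne1$ because $\ell$ is a prime larger than $L$. Consequently

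$$|\Gamma(\omega\xi)|\le\exp\bigl(x^L\cos(2\pi/\ell)+O(x^{L-1})\bigr)=o(e^{x^L}).$$

With $w_n=e^{x^L}/\ell$, equations (5) and (6) give $F(ne^{it})=w_n(f(x)+o(1))$ uniformly in this range. Integrating, we obtain

$$u_n/w_n=f(n^{1/\ell})+o(1).$$

Finally, $(n+1)^{1/\ell}-n^{1/\ell}\le x^{1-\ell}$. By the first part of (6), the lower limit of $f$ along the points $n^{1/\ell}$ equals its lower limit along the reals. ∎

**THEOREM 7.** *There are $P_0,\dots,P_r\in\mathbb Z[n]$, with $P_r(n)\ne0$ for all integers $n\ge0$, with the following property. Given rational $u_0,\dots,u_{r-1}$, let*

$$P_r(n)u_{n+r}+\dots+P_0(n)u_n=0\qquad(n\ge0).$$

*It is undecidable whether $u_n>0$ for all $n$, whether $u_n\ge0$ for all $n$, and whether $u_n\ge0$ for all sufficiently large $n$.*

*Proof.* Apply Lemma 6 to the span of the functions $f^{(l)}$ of Lemma 4, and let $u^{(l)}$ be their images. These sequences and the constant sequence 1 satisfy a common recurrence. After a fixed shift of the index it holds for all $n\ge0$, with a leading coefficient that does not vanish.

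The sequences $k+\sum_la^lu_n^{(l)}$ satisfy this recurrence, and their initial values are computable from $(a,k)$. They tend to $+\infty$ if $a\notin\mathcal H$, and they are unbounded below if $a\in\mathcal H$. The three claims follow as in the proof of Theorem 5. ∎

## 3. A Single-Component Model with Age-Dependent Deterioration

### 3.1. Continuous Time

**DEFINITION 8.** A *polynomial component* $(Q,v)$ has finitely many condition states. At age $t$ its condition changes according to a Markov generator $Q(t)$, whose off-diagonal entries are polynomials with nonnegative rational coefficients. In state $i$ it fails at a constant rational rate $v_i>0$.

The condition of a new component is drawn from a rational distribution $\alpha$. A preventive replacement at age $x$ has rational cost $c>0$. We consider two classical models, both with $d=0$.

*Age replacement.* A failure forces a replacement at cost $1>c$. Let $p'=p(Q-\operatorname{diag}v)$ with $p(0)=\alpha$. The survival function is $S=p\mathbf 1$, and

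$$g(x)=\frac{1-(1-c)S(x)}{\int_0^xS(t)\,dt}.$$

This is (P) with $h=S$ and $m=(1-c)\,pv/S$. Both $N(\infty)$ and $D(\infty)$ are finite.

*Minimal repair.* A failure is repaired at cost 1, without change of age or condition. Now $p'=pQ$ with $p(0)=\alpha$, and

$$g(x)=\frac{c+\int_0^xp(t)v\,dt}{x}.$$

This is (P) with $h=1$ and $m=pv$. Both limits are infinite. In our instances $m(\infty)$ exists, as is required in [3].

In both models $g$ is continuous and $g(0+)=\infty$. So, provided $g(\infty)$ exists, (P) has an optimal solution if and only if $g(x)\le g(\infty)$ for some $x>0$ [3, Lemma 1]. The next lemma shows that the sign of $g(x)-g(\infty)$ can be prescribed.

**LEMMA 9.** *Fix one of the two models, a square matrix $A$ over $\mathbb Q[t]$, and rational vectors $b,\tilde b$. One can construct a polynomial component, with failure rates in $\{\frac12,1,\frac32\}$, that has the following property.*

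*Let $Z'=ZA$ with $Z(0)$ rational, and suppose that $f=Zb$ satisfies $f(0)>0$ and $f'=Z\tilde b$. From $Z(0)$ one can compute $\alpha$ and $c$ such that $g(\infty)$ exists and $g(x)-g(\infty)$ has the sign of $f(x)$ for every $x>0$.*

*If $A$ is constant, then so is $Q$.*

*Proof.* Let $A$ have order $r$ and entries of degree at most $\Delta$, and put $R=r+1$. For rationals $C>2$ and $\eta>0$ to be chosen, define

$$\rho(t)=C(1+t)^\Delta,\qquad w(t)=\exp\Bigl(-\int_0^t\rho\Bigr),\qquad E=\eta wf .$$

Let $y=(y_0,y_1,\dots,y_r)=(E',wZ)$. From $y_0=\eta wZ(\tilde b-\rho b)$ and $(Zb)'=Z\tilde b$ we get

$$y'=y(B-\rho I),\qquad B=\begin{pmatrix}0&0\\ \eta(A\tilde b-\rho'b-\rho\tilde b)&A\end{pmatrix}.$$

Choose $C$ large, and then $\eta$ small, so that every entry of $B$ is bounded in absolute value by $(\rho-2)/R$, coefficient by coefficient. Gronwall's inequality, applied to $y/w$, gives $\|y(t)\|_1\le e^{-2t}\|y(0)\|_1$. In particular $E$ and $E'$ tend to zero. After multiplying $Z(0)$ by a positive rational we may assume that $\|y(0)\|_1\le1/(2R)$.

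Take as states the pairs $(i,\sigma)$ with $0\le i\le r$ and $\sigma=\pm1$. Let $v_{0\sigma}=1+\sigma/2$, and let $v_{i\sigma}=1$ for $i\ge1$. Put $\kappa=1$ for age replacement and $\kappa=0$ for minimal repair, and define

$$W_{i\sigma,j\tau}=\frac{\rho-\kappa v_{i\sigma}}{2R}+\frac{\sigma\tau}2B_{ij}-\rho\,\mathbf 1\{(i,\sigma)=(j,\tau)\}.$$

The off-diagonal entries have nonnegative coefficients, and row $(i,\sigma)$ sums to $-\kappa v_{i\sigma}$. Hence $Q=W+\kappa\operatorname{diag}v$ defines a polynomial component. It does not depend on $Z(0)$, and it is constant if $\Delta=0$.

Let $S$ solve $S'=-\kappa(S+E')$ with $S(0)=1$, and put

$$p_{j\tau}=\frac S{2R}+\tau y_j .$$

Then $\alpha=p(0)$ is a rational probability vector, $p\mathbf 1=S$ and $pv=S+E'$. Moreover

$$(pW)_{j\tau}=\frac{\rho S-\kappa(S+E')}{2R}+\tau(yB)_j-\frac{\rho S}{2R}-\rho\tau y_j=p'_{j\tau}.$$

So $p$ is the state vector of the chosen model.

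For minimal repair we have $S=1$ and $m=1+E'\to1$. With $c=E(0)>0$ we obtain

$$g(x)-g(\infty)=E(x)/x .$$

For age replacement we have $S(t)\le e^{-t/2}$. Integrating $S+S'=-E'$ over $[x,\infty)$ gives $\int_x^\infty S=S(x)+E(x)$. The mean life is therefore the rational number $\mu=1+E(0)>1$. Take $c=1-1/\mu$. Then $N=1-S/\mu$, $D=\mu-S-E$ and $g(\infty)=1/\mu$, so that

$$g(x)-g(\infty)=\frac{E(x)}{\mu D(x)} .$$

In both cases the sign is that of $E(x)$, which is that of $f(x)$. ∎

**THEOREM 10.** *For each of the two models there is a fixed polynomial component, with failure rates in $\{\frac12,1,\frac32\}$, for which the following questions about the rational input $(\alpha,c)$ are undecidable:*

*(a) Does (P) have an optimal solution?*

*(b) Is some finite replacement age strictly better than never replacing preventively?*

*Proof.* Apply Lemma 9 to the family of Theorem 5. Since $f(0)>0$, question (a) asks whether $f$ has a zero. Question (b) asks whether $f$ takes a negative value. ∎

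### 3.2. Discrete Time

Suppose now that the condition changes at age $n=0,1,\dots$ according to a stochastic matrix $M(n)$, whose entries are rational functions of $n$ over $\mathbb Q$. A period spent in state $i$ has expected repair cost $v_i$. With $p_0=\alpha$ and $p_{n+1}=p_nM(n)$, the minimal repair problem is to minimize

$$g(x)=\frac{c+\sum_{n<x}p_nv}{x},\qquad x=1,2,\dots$$

Every value $g(x)$ is now a rational number that can be computed exactly. The difficulty therefore does not come from comparing transcendental numbers.

**THEOREM 11.** *There are fixed $M(n)$ and $v$ for which it is undecidable, given rational $(\alpha,c)$, whether this problem has an optimal solution.*

*Proof.* Write the recurrence of Theorem 7 as $Z_{n+1}=Z_nA(n)$ and $u_n=Z_nb$, where $b$ is a unit coordinate vector. Put $R=r+1$. Choose a polynomial $\rho$ over $\mathbb Q$ with $\rho(n)>0$ and $|A_{ij}(n)|\le\rho(n)/(2R)$ for all integers $n\ge0$. Define

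$$w_n=\prod_{j<n}\rho(j)^{-1},\qquad E_n=\frac{w_nu_n}{4R},\qquad E_{-1}=E_0,\qquad y_n=(E_n-E_{n-1},\,w_nZ_n).$$

Since $E_{n+1}-E_n=w_nZ_n(A(n)/\rho(n)-I)b/(4R)$, we have $y_{n+1}=y_nB(n)$ for a fixed matrix of rational functions with $|B_{ij}(n)|\le1/(2R)$. Hence $y_n\to0$ and $E_n\to0$.

In testing whether all $u_n$ are positive we may assume that $u_0>0$. After scaling we may also assume that $\|y_0\|_1\le1/(2R)$. Take the states and the vector $v$ of Lemma 9, and put

$$M(n)_{i\sigma,j\tau}=\frac1{2R}+\frac{\sigma\tau}2B_{ij}(n),\qquad (p_n)_{j\tau}=\frac1{2R}+\tau(y_n)_j .$$

Then $M(n)$ is stochastic, $\alpha=p_0$ is a probability vector, $p_{n+1}=p_nM(n)$ and $p_nv=1+E_n-E_{n-1}$. With $c=E_0$ we get $g(x)=1+E_{x-1}/x$, which tends to 1. So an optimal solution exists if and only if $u_n\le0$ for some $n$. ∎

## 4. Computational Consequences

A natural way to handle the noncompact region is to bound the optimal age in terms of the data and to search the resulting interval. For polynomial components no such bound can be computed. The same is true for the starting point of Dinkelbach's algorithm in [3].

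**COROLLARY 12.** *For the components of Theorem 10 there is no computable integer-valued function $\beta(\alpha,c)$ such that, whenever (P) has an optimal solution, some $x_0\le\beta(\alpha,c)$ satisfies $g(x_0)\le g(\infty)$.*

*Proof.* Suppose that $\beta$ exists, and evaluate it at the instance built from $f_{a,k}$. Then $f_{a,k}$ is strictly positive on $[0,\infty)$ if and only if it is strictly positive on $[0,\beta]$. When the latter is true, it can be verified by evaluating the function on a sufficiently fine grid and bounding its derivative. Running these verifications in parallel for all $(a,k)$ would enumerate the complement of $\mathcal H$. ∎

The dependence of the rates on age is essential to our proof. With constant rates the lifetime has a phase-type distribution, and the existence question becomes a known problem. The *continuous Skolem problem* over $\mathbb Q$ asks, for rational $A$, $Z(0)$ and $b$, whether $Z(0)e^{Ax}b$ has a zero in $[0,\infty)$ [4, 5].

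**COROLLARY 13.** *For age replacement of polynomial components with constant $Q$, deciding whether (P) has an optimal solution is equivalent to the continuous Skolem problem over $\mathbb Q$.*

*Proof.* Take an instance $f$ of the latter problem. The case $f(0)=0$ is trivial. Otherwise we may assume that $f(0)>0$ and apply Lemma 9 with $\tilde b=Ab$.

Conversely, the matrix $W=Q-\operatorname{diag}v$ is invertible, and the mean life $\mu=-\alpha W^{-1}\mathbf 1$ is rational. We have

$$N(x)-g(\infty)D(x)=\alpha e^{Wx}\bigl(-\mu^{-1}W^{-1}\mathbf 1-(1-c)\mathbf 1\bigr).$$

This function equals $c>0$ at $x=0$. It therefore has a zero exactly when (P) has an optimal solution. ∎

We close with the limits of these results. The fixed equations and chains are very large, and the chains allow transitions in both directions between states. We make no claim about small orders or about purely progressive deterioration. Theorem 7 concerns signs, and does not address whether a holonomic sequence has a zero term. Decidability for constant coefficients is also not settled here.

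Finally, the obstruction applies only to exact optimization. In the age replacement model we have $g(x)\ge c/x$ and $S(x)\le\exp(-x\min_iv_i)$, so a grid search on a computable compact interval finds an $\epsilon$-optimal age for every $\epsilon>0$. The optimal value can thus be computed to any accuracy, although no algorithm decides whether it is attained.
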